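# Self-play in adversarial flow networks: convergence and exact minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial flow networks (AFlowNets) learn two-player zero-sum games without search, by fitting a trajectory balance loss to games played against themselves. The loss vanishes everywhere only at a regularized equilibrium, but a learner sees a tiny part of the game tree, chosen by its own earlier policies. We prove that the procedure converges nonetheless. Let a win have reward $K=e^\lambda$, and let $\mathcal F$ be any finite class of models with bounded flows that contains the equilibrium. Loss minimization on a self-play replay buffer reaches exploitability $\epsilon$ after $\tilde O(K^8\log|\mathcal F|/\epsilon)$ games, whatever the depth and size of the tree. No coverage or completeness assumption is needed. We then determine the minimax exploitability after $r$ generations of $n$ games. It is $(\log|\mathcal F|/n)^{\min(1,\,r/K)+o(1)}$, and it is attained by an explicit off-policy sampler. For on-policy learners the exponent is exactly $1-(1-1/K)^r$.

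## 1 Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021) train sequential samplers by enforcing balance constraints. Jiralerspong et al. (2024) extended them to games. Their trajectory balance (TB) loss for AFlowNets turns the solution of a zero-sum game into a regression on complete games. They showed that the loss has a unique global optimum, which is the same for every training policy of full support, and they obtained strong Connect-4 agents by self-play with a replay buffer.

Uniqueness concerns a loss that vanishes on the whole tree. It does not show that the optimum can be learned from a number of games far smaller than the tree. Each new model is fitted on the games of its predecessors, and may then move into positions that none of them visited. The effect can be severe even with bounded rewards, since two players can force each other along a line that random play follows with probability exponentially small in its length.

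This leaves two questions. Does self-play converge with a number of games controlled by the model class alone? And how much does the training policy matter when data are finite?

We prove the following.

1. **Self-play converges** (§3.1). If each model has small TB loss on the self-play distributions of recent generations, then the last model is nearly unexploitable. The bound does not involve the game tree. It extends to games with known chance moves (§3.2).
2. **The minimax exponent for $r$ generations is $\min(1,r/K)$** (§3.4). It is attained by *twisted self-play* (§3.3), which favours moves that keep the game undecided.
3. **Both adaptivity and off-policy data are needed for this rate.** The best fixed training policy has exponent $1/K$. The best on-policy learner has exponent $1-(1-1/K)^r$, which is strictly suboptimal for every $r\ge2$.

All proofs are in Appendices A and B.

## 2 Background

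### 2.1 Branch-adjusted AFlowNets

**Setting.** A game is a finite tree with root $s_0$ and terminal states $\mathcal X$. Its other states are partitioned into $\mathcal S_1$ and $\mathcal S_2$, according to the player to move. We identify $x\in\mathcal X$ with the trajectory $s_0\to s_1\to\dots\to x$. Fix $\lambda>0$ and put $K=e^\lambda$. Player 1 has reward $R:\mathcal X\to[1/K,K]$, and player 2 has reward $1/R$. For example, $R$ may equal $K$, $1$ or $1/K$ for a win, draw or loss.

Let $U(s'\mid s)$ be a reference policy of full support. We also write $U$ for the law of its trajectories. Uniform $U$ gives the branch adjustment of Jiralerspong et al. (2024).

**The TB objective.** A *model* $f=(Z,P_1,P_2)$ consists of a scalar $Z>0$ and a full-support policy for each player. With products taken along the path to $s$, define

$$a(s)=Z\prod_{s_t\in\mathcal S_1}\frac{P_1(s_{t+1}\mid s_t)}{U(s_{t+1}\mid s_t)},\qquad b(s)=\prod_{s_t\in\mathcal S_2}\frac{P_2(s_{t+1}\mid s_t)}{U(s_{t+1}\mid s_t)},\qquad F=\frac ab,\qquad w=\frac{ab}Z .$$

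We call $F$ the *flow*. The self-play law is $P=P^f=wU$. The TB loss is

$$\mathcal L_{\rm TB}(f,x)=\big(\log F(x)-\log R(x)\big)^2 .$$

The definitions give $Z=F(s_0)$ and

$$P_1(s'\mid s)=U(s'\mid s)\frac{F(s')}{F(s)},\qquad P_2(s'\mid s)=U(s'\mid s)\frac{F(s)}{F(s')} .\tag{1}$$

Hence $F(s)$ is the $U$-weighted arithmetic mean of the child flows on $\mathcal S_1$, and their harmonic mean on $\mathcal S_2$. So exactly one model $f^*$ has $F^*=R$ on $\mathcal X$. It is the AFlowNet equilibrium. Starred quantities refer to $f^*$.

**Admissible models.** A model is *admissible* if $F\in[1/K,K]$ on $\mathcal X$, and therefore at all states. The equilibrium is admissible. Any network can be made admissible by clipping $Z$ and mixing each policy with just enough of $U$ to keep the child flows in range. This leaves admissible models unchanged.

**Exploitability.** For policies $Q_1,Q_2$, write $Q_1Q_2$ for the law of their play. The KL-regularized payoff (Grau-Moya et al., 2018) is

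$$J(Q_1,Q_2)=\mathbb E_{Q_1Q_2}\Big[\log R(x)-\sum_{s_t\in\mathcal S_1}\log\frac{Q_1(s_{t+1}\mid s_t)}{U(s_{t+1}\mid s_t)}+\sum_{s_t\in\mathcal S_2}\log\frac{Q_2(s_{t+1}\mid s_t)}{U(s_{t+1}\mid s_t)}\Big].$$

We measure exploitability by $\operatorname{Gap}(P_1,P_2)=\max_{Q_1}J(Q_1,P_2)-\min_{Q_2}J(P_1,Q_2)$, where the deviations range over all policies. The Gibbs variational principle gives the following.

**Proposition 1.** *For every model $f$ and all policies $Q_1,Q_2$,*

$$\operatorname{Gap}(f)\le\mathbb E_{P^f}\big[4\sinh^2\big(\tfrac12\log(R/F)\big)\big],\qquad \operatorname{Gap}(Q_1,Q_2)\ge \mathrm{KL}(Q_1P_2^*\,\|\,P^*).$$

In particular, $f^*$ is a saddle point of $J$. The upper bound involves the error of $f$ on its own games. Training controls its error only on the games of earlier models, and our task is to bridge the two.

### 2.2 Past guarantees for learning zero-sum games

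Existing bounds control this distribution shift by assumption. Jin et al. (2022) require Bellman completeness and a small Bellman–Eluder dimension, and train against an optimistic exploiter. For KL-regularized games, Nayak et al. (2025) use linear structure, optimism and best-response sampling. Chen et al. (2026) use completeness and offline data that cover every unilateral deviation. All three bounds grow with the horizon.

These works allow simultaneous moves and unknown stochastic transitions, which we do not. In the AFlowNet setting we remove the structural assumptions and the dependence on the horizon. The price is a polynomial in $K$, which Proposition 2 shows to be unavoidable.

## 3 Method: Self-play with trajectory balance

### 3.1 Self-play with a replay buffer

With $\mu^f=P^f$, the following is the training loop of Jiralerspong et al. (2024), with their gradient steps replaced by minimization.

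> **Algorithm 1.** *Data:* a class $\mathcal F$ of admissible models, a sampler $f\mapsto\mu^f$, and integers $r,n,m$.
>
> Set $f_0=(1,U,U)$. For $j=1,\dots,r$:
> 1. Play $n$ independent games from $\mu^{f_{j-1}}$ and record their outcomes.
> 2. Add them to a buffer that holds the last $m$ generations.
> 3. Let $f_j$ be any minimizer in $\mathcal F$ of the TB loss on the buffer.
>
> Return $f_r$.

Our first theorem makes no assumption about how the models are obtained. It therefore allows misspecification and inexact optimization.

**Theorem 1.** *Let $0<\delta<1$, and let $m\ge4K^2\lceil\log_4(1/\delta)\rceil$ be an integer. Suppose that admissible models $f_0,\dots,f_r$ satisfy*

$$\sum_{i=\max(0,j-m)}^{j-1}\mathbb E_{x\sim P^{f_i}}\,\mathcal L_{\rm TB}(f_j,x)\le4\lambda^2\delta\qquad(1\le j\le r).\tag{2}$$

*Then*

$$\operatorname{Gap}(f_r)\le 2K^4\,4^{-\lfloor r/m\rfloor}+128K^6\delta .$$

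The proof rests on one observation. A model cannot err where its predecessors played, so the errors of successive generations lie on nearly disjoint sets. Their average is then smaller by a factor of about $\sqrt m$ in a suitable Hilbert space. An orthogonality relation between the players forces the next model to be almost as accurate as this average. The algorithm never computes the average.

**Corollary 1.** *Let $\mathcal F$ be finite and contain $f^*$, and let $\epsilon,\zeta\in(0,1)$. Algorithm 1 with $\mu^f=P^f$ returns a model with $\operatorname{Gap}\le\epsilon$, with probability at least $1-\zeta$, for some*

$$m=O\big(K^2\log\tfrac{2K}\epsilon\big),\qquad r=O\big(K^2\log^2\tfrac{2K}\epsilon\big),\qquad n=O\big(K^6\epsilon^{-1}\log(r|\mathcal F|/\zeta)\big).$$

*The implied constants are absolute.*

For lower bounds we allow much more general procedures. A *learner* knows the tree, $U$ and a class $\mathcal F\ni f^*$ of admissible models. In each of $r$ generations it chooses $n$ trajectories, using the earlier outcomes and its own randomness, and observes their rewards. It then outputs any pair of policies.

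**Proposition 2.** *For every $K\ge4$ there are a tree with at most three moves per state and a class with $\log|\mathcal F|\le2K$ such that every learner with $3r\log(4rn)\le K$ has expected gap at least $1/131$ for some $f^*\in\mathcal F$.*

Thus nearly $K$ generations are needed whenever each has size polynomial in $K$.

### 3.2 Games with chance

Suppose the tree also has chance states, with a known transition law $P_{\rm env}$ of full support. Give the model an extra output $c(s'\mid s)$ at these states, centred so that $\mathbb E_{s'\sim P_{\rm env}(\cdot\mid s)}c(s'\mid s)=0$, and set $F(s')=F(s)e^{c(s'\mid s)}$. The loss and admissibility are defined from $F$ as before. Self-play and $J$ now include the chance moves.

Log-flows are thus averaged at chance states. This differs from expected flow networks, which average flows, and it is the choice that matches $J$.

**Proposition 3.** *Theorem 1 and Corollary 1 hold, with the same constants, for games with chance.*

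### 3.3 Twisted self-play

We return to deterministic games. Fix $1<\beta<K/(K-1)$ and put

$$h(y)=\beta z^{\beta-1}-(\beta-1)z^{\beta},\qquad z=\max(y,1/y).$$

On $[1/K,K]$ we have $0<h(K)\le h\le h(1)=1$. For an admissible model, with $P(s'\mid s)$ the policy of the player to move, define

$$T(s'\mid s)=U(s'\mid s)\left(\frac{P(s'\mid s)}{U(s'\mid s)}\right)^{\beta}\frac{h(F(s'))}{h(F(s))}.$$

This sharpens the policy and discounts moves into positions that the model considers decided.

The function $(ab)^\beta h(a/b)$ is Burkholder's function for martingale transforms. The next statement applies his method (Burkholder, 1984), and is the analogue for game trees of the area distortion theorem of Astala (1994).

**Proposition 4.** *For every admissible model, $\sum_{s'}T(s'\mid s)\le1$ at every nonterminal state, and*

$$\mathbb E_U w^\beta\le 1/h(K),\qquad \mathbb E_U w^{1-\beta}\le 1/h(K).$$

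*Consequently, with $\theta=1-1/\beta$ and $C=1/h(K)$, every $A\subseteq\mathcal X$ satisfies*

$$P(A)\le C\,U(A)^\theta,\qquad U(A)\le C\,P(A)^\theta .\tag{3}$$

As $\beta$ increases to $K/(K-1)$, the exponent $\theta$ increases to $1/K$. We complete $T$ to a policy by distributing its missing mass according to $U$.

**Two samplers.** Draw an integer $k\ge0$ with probability $1/((k+1)(k+2))$.

- *Twisted self-play* follows $T$ until the first state with $w\ge2^k$, if there is one, and finishes the game with $U$.
- *Truncated self-play* does the same with $P$ in place of $T$.

By (1), both need only one evaluation of the policy per move.

### 3.4 The minimax rate

Define

$$\mathcal M_r(n,d)=\sup_{\text{tree},\,U,\ \log|\mathcal F|\le d}\ \ \inf_{\text{learner}}\ \ \max_{f^*\in\mathcal F}\ \mathbb E\operatorname{Gap}.$$

A learner is *on-policy* if it obtains each trajectory by choosing an admissible model, not necessarily in $\mathcal F$, and playing it against itself with fresh randomness. Let $\mathcal M_r^{\rm on}$ be the corresponding quantity for these learners. Truncated self-play is on-policy, because switching to $U$ freezes the flow and so preserves admissibility.

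**Theorem 2.** *Fix $\lambda>0$ and $r\ge1$. As $n/d\to\infty$ with $d\ge\log^2n\ge1$,*

$$\mathcal M_r(n,d)=\Big(\frac dn\Big)^{\min(1,\;r/K)+o(1)},\qquad \mathcal M_r^{\rm on}(n,d)=\Big(\frac dn\Big)^{1-(1-1/K)^r+o(1)} .$$

*Algorithm 1 with $m=1$ attains the first exponent with twisted self-play, as $\beta\uparrow K/(K-1)$, and the second with truncated self-play. The lower bounds hold for alternating win/draw/loss games with uniform $U$.*

**What the exponents say.** With one player, $w\le K^2$, and a single batch of reference games already gives exponent 1. With two players, every fixed training policy needs about $d\,\epsilon^{-K}$ games in the worst case, even if it is designed with knowledge of $\mathcal F$. This is doubly exponential in $\lambda$. Each well-chosen generation adds $1/K$ to the exponent, so exactly $\lceil K\rceil$ generations are needed to reach exponent 1. No fixed number of on-policy generations reaches it.

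**Why twisting helps.** The hard games contain long lines on which equilibrium players err $K$ times less often than random players. Each generation learns a further stretch of such a line. On-policy games keep ending in these occasional errors, so fewer and fewer reach the unexplored part. Twisted self-play suppresses the errors and delivers almost the whole batch there.

## 4 Related work

**Theory of flow networks.** TB for GFlowNets is due to Malkin et al. (2022) and is related to path consistency learning (Nachum et al., 2017). Hu et al. (2026) analyse single-agent training with explicit occupancy and coverage factors. Xie et al. (2025) use a trajectory-level identity under policy realizability in deterministic single-agent problems, together with optimism and a coverability coefficient. In the games of Appendix B.6, coverability can be exponential in the depth. Artman et al. (2026) extend AFlowNets to incomplete information.

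**Self-play and regularized games.** Besides the works in §2.2, Grill et al. (2019) study planning in entropy-regularized games with a simulator. Ota et al. (2026) prove convergence of a regularized self-play update by backward induction. Liu and Wang (2026) report search-free Go agents trained with entropy regularization and replay. Refitting on the pooled data of earlier policies also underlies DAgger (Ross et al., 2011), whose analysis uses a no-regret learner. Condition (2) asks only for a good fit to past distributions. Rates that depend on the number of batches are familiar from bandits (Perchet et al., 2016).

**Tools.** The correspondence between game trees and series–parallel networks appears in Jeffery and Kimmel (2015). Lemma 1 is the hypercircle inequality of Prager and Synge (1947). Our minefield games resemble the staircase laminates that show sharpness of integrability exponents for elliptic equations (Faraco, 2003). To our knowledge, the replay argument of Theorem 1 and the multi-generation bounds of Theorem 2 are new.

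## 5 Discussion

At a fixed reward scale, the number of games needed to learn a perfect-information game is governed by the model class and not by the tree. The equilibrium does not depend on the training policy, but the rate of learning does, and Theorem 2 gives the dependence exactly.

The results are statistical. They do not show that gradient descent fits the buffer, or that a small network represents the equilibrium of a given game. They are also worst-case bounds: at the values $\lambda=10$ and $15$ used for Connect-4, the polynomial in $K$ is too large to explain the observed performance. The optimal number of polynomial-size generations lies between $K$ and $K^2$, up to logarithms, and we leave it open. We also leave open the exact exponents for games with chance or hidden information.

## A AFlowNets as electrical networks

Place a resistor at each terminal state. Join subtrees in parallel at states of player 1 and in series at states of player 2. Then $P_1$ divides a current $Z$, and $P_2$ divides a unit voltage. Kirchhoff's laws hold for every model. With suitable conductances, TB is Ohm's law, and the self-play law is the distribution of dissipated power. We use only the resulting orthogonality of currents and voltages.

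For functions on $\mathcal X$, write $\langle\phi,\psi\rangle=\mathbb E_U[\phi\psi]$, with norm $\|\cdot\|$.

**Lemma 1.** *Let $f$ be a model, and let $(\bar a,\bar b)$ be the average of the pairs $(a,b)$ of finitely many models. Then*

$$\|\sqrt F\,(b-\bar b)\|\le\|(\bar a-F\bar b)/\sqrt F\|.$$

*Proof.* For models $f',f''$, the measure $Ua'b''/Z'$ is the law $P_1'P_2''$. Hence $\langle a',b''\rangle=Z'$ does not depend on $f''$, and so $\langle\bar a-a,\bar b-b\rangle=0$. Since $a=Fb$,

$$(\bar a-F\bar b)/\sqrt F=(\bar a-a)/\sqrt F-\sqrt F\,(\bar b-b),$$

and the two terms are orthogonal. ∎

Put $g=\sqrt{ab}=\sqrt F\,b$, so that $\|g\phi\|^2=Z\,\mathbb E_P\phi^2$. For admissible models $f,f'$ we have, pointwise,

$$\sqrt F\,b'\le Kg',\qquad \frac{|a'-Fb'|}{\sqrt F}=2g'\sinh\Big(\tfrac12\Big|\log\frac{F'}F\Big|\Big)\le\frac K{2\lambda}\,g'\,\Big|\log\frac{F'}F\Big| .\tag{4}$$

The last step uses $2\sinh(v/2)\le Kv/(2\lambda)$ for $0\le v\le2\lambda$, which follows from convexity.

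## B Proofs

The *error set* of a model is $A_f=\{x\in\mathcal X:F(x)\ne R(x)\}$.

### B.1 Proof of Proposition 1

Let $D=\log(R/F)$. Substituting $\log R=D+\log a-\log b$ into $J$ gives

$$J(Q_1,P_2)=\log Z+\mathbb E_{Q_1P_2}D-\mathrm{KL}(Q_1P_2\|P)\le\log Z+\log\mathbb E_Pe^{D},$$

$$J(P_1,Q_2)=\log Z+\mathbb E_{P_1Q_2}D+\mathrm{KL}(P_1Q_2\|P)\ge\log Z-\log\mathbb E_Pe^{-D}.$$

Subtracting and using $\log y\le y-1$ gives $\operatorname{Gap}(f)\le\mathbb E_P[e^D+e^{-D}-2]$, which is the first claim. For the second, apply the two identities to $f^*$, where $D=0$, and use $\operatorname{Gap}(Q_1,Q_2)\ge J(P_1^*,Q_2)-J(Q_1,P_2^*)$. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Subscripts now index generations. Put $\varepsilon=4\lambda^2\delta$, $L=\lceil\log_4(1/\delta)\rceil$ and

$$D_i=|\log(R/F_i)|\le2\lambda,\qquad y_i=\|g_iD_i\|\le2\lambda\sqrt K .$$

Fix $m\le j\le r$ and let $I=\{j-m,\dots,j-1\}$. Since $Z_i\le K$, hypothesis (2) gives

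$$\sum_{i\in I,\ i<k}\|g_iD_k\|^2\le K\varepsilon\qquad\text{for every }k\le j.\tag{5}$$

*Step 1: comparison with the average.* Let $(\bar a,\bar b)$ be the average of $(a_i,b_i)$ over $i\in I$. By the triangle inequality and Lemma 1,

$$y_j\le\|\sqrt{F_j}\,\bar bD_j\|+2\lambda\,\|(\bar a-F_j\bar b)/\sqrt{F_j}\| .$$

Apply (4), with $|\log(F_i/F_j)|\le D_i+D_j$, to get

$$y_j\le\frac Km\Big\|\sum_{i\in I}g_iD_i\Big\|+\frac{2K}m\Big\|\sum_{i\in I}g_iD_j\Big\|.\tag{6}$$

By Cauchy–Schwarz, (5) and $m\ge4$, the last term is at most $K^{3/2}\sqrt\varepsilon$.

*Step 2: the errors are nearly disjoint.* For $i\in I$ let

$$B_i=\{x:\ D_i(x)>\sqrt\varepsilon\ \text{ and }\ D_i(x)>2D_k(x)\text{ for all }k\in I\text{ with }k>i\}.$$

If $x$ lies in $\ell\ge1$ of these sets, then $2\lambda>2^{\ell-1}\sqrt\varepsilon$, so $\ell\le L$. Hence

$$\Big\|\sum_{i\in I}g_iD_i1_{B_i}\Big\|^2\le Lm\max_{i\in I}y_i^2 .$$

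Outside $B_i$ we have $D_i^2\le\varepsilon+4\sum_{k\in I,\,k>i}D_k^2$. By $\|g_i\|^2\le K$ and (5),

$$\Big\|\sum_{i\in I}g_iD_i1_{B_i^c}\Big\|^2\le m\sum_{i\in I}\|g_iD_i1_{B_i^c}\|^2\le5m^2K\varepsilon .$$

*Step 3: contraction.* Insert these bounds in (6). Since $K\sqrt{L/m}\le1/2$ and $1+\sqrt5<4$,

$$y_j\le\tfrac12\max_{i\in I}y_i+4K^{3/2}\sqrt\varepsilon .$$

By induction, $y_r\le2\lambda\sqrt K\,2^{-\lfloor r/m\rfloor}+8K^{3/2}\sqrt\varepsilon$. Proposition 1, the bound on $\sinh$ and $Z_r\ge1/K$ give $\operatorname{Gap}(f_r)\le K^3y_r^2/(4\lambda^2)$. The theorem follows from $(u+v)^2\le2u^2+2v^2$. ∎

**Lemma 2.** *Run Algorithm 1 with any sampler and a finite class containing $f^*$. With probability at least $1-\zeta$, for all $1\le j\le r$,*

$$\sum_{i=\max(0,j-m)}^{j-1}\mu^{f_i}(A_{f_j})\le\frac{\log(r|\mathcal F|/\zeta)}n .$$

*Proof.* Fix $j$ and $f\in\mathcal F$. To each game $x\sim\mu^{f_i}$ in the $j$-th buffer attach the factor $1\{x\notin A_f\}\exp\mu^{f_i}(A_f)$. Its conditional mean given the earlier games is at most 1, so the product of all the factors has mean at most 1. By Markov's inequality, the probability that $f$ fits the buffer exactly while violating the bound is at most $\zeta/(r|\mathcal F|)$. Take a union bound. The minimizer $f_j$ fits the buffer exactly because $f^*$ does. ∎

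*Proof of Corollary 1.* We have $\mathcal L_{\rm TB}(f,\cdot)\le4\lambda^21_{A_f}$. Take $\delta=\epsilon/(256K^6)$, the least $m$ allowed by Theorem 1, $r=m\lceil\log_4(4K^4/\epsilon)\rceil$ and $n=\lceil\delta^{-1}\log(r|\mathcal F|/\zeta)\rceil$. Lemma 2 gives (2), and Theorem 1 applies. ∎

### B.3 Proof of Proposition 3

The sum of the terms $c$ along a trajectory has mean zero under any pair of policies. So the proof of Proposition 1 is unchanged, as is Lemma 2.

We use the Feynman parametrization formula (see also Cifarelli and Regazzini, 1990). If $p$ is a positive probability vector, $\xi\sim\mathrm{Dirichlet}(p)$ and all $y_k>0$, then

$$\mathbb E\Big[\frac1{\sum_k\xi_ky_k}\Big]=\prod_ky_k^{-p_k},\qquad \mathbb E\Big[\frac{\xi_i}{(\sum_k\xi_ky_k)^2}\Big]=\frac{p_i}{y_i}\prod_ky_k^{-p_k}.\tag{7}$$

The second identity follows by differentiating the first in $y_i$.

Replace each chance state $s$, with law $p=P_{\rm env}(\cdot\mid s)$, by two moves. Player 1 chooses $\xi$, with reference law $\mathrm{Dirichlet}(p)$. Player 2 then chooses the child $s'$, with reference law $\xi$. Extend each admissible model by

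$$F(s,\xi)=\Big(\sum_{s'}\xi_{s'}/F(s')\Big)^{-1}.$$

Since $F(s)=\prod_{s'}F(s')^{p_{s'}}$, the first identity in (7) gives $F(s)=\mathbb E\,F(s,\xi)$. Thus (1) defines an admissible model of a game without chance. By the second identity, its self-play passes from $s$ to $s'$ with probability

$$\mathbb E\Big[\frac{\xi_{s'}F(s,\xi)^2}{F(s)F(s')}\Big]=p_{s'} .$$

So every self-play law on the original terminal states is preserved, and with it every expected loss.

The new game has continuous moves, but its depth is finite and all densities are bounded. Lemma 1 and the bound on $y_r$ therefore hold verbatim in its space $L^2(U)$. Proposition 1, applied in the original game, finishes the proof. ∎

### B.4 Proof of Proposition 4

Let $\phi(y)=y^\beta h(y)$. For $y\le1$ it equals $\beta y-(\beta-1)$. For $y\ge1$ it equals $\beta y^{2\beta-1}-(\beta-1)y^{2\beta}$, which has derivative $\beta$ at 1 and second derivative

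$$2\beta(\beta-1)(2\beta-1)\,y^{2\beta-3}(1-y)\le0 .$$

So $\phi$ is concave on $(0,\infty)$. Its perspective $y\phi(1/y)=y^{1-\beta}h(y)$ is concave too.

Fix a nonterminal state $s$. Let $y$ denote $F$ if $s\in\mathcal S_1$ and $1/F$ if $s\in\mathcal S_2$. In both cases

$$y(s)=\mathbb E_{s'\sim U(\cdot\mid s)}\,y(s'),\qquad \frac{w(s')}{w(s)}=\frac{y(s')}{y(s)},\qquad h(y)=h(F).$$

By Jensen's inequality, $w^\beta h(F)$ and $w^{1-\beta}h(F)$ are supermartingales under $U$. The first fact says that $\sum_{s'}T(s'\mid s)\le1$. The moment bounds follow from $h(K)\le h(F)\le1$. Finally, Hölder's inequality gives

$$P(A)\le U(A)^\theta(\mathbb E_Uw^\beta)^{1/\beta},\qquad U(A)\le P(A)^\theta(\mathbb E_Uw^{1-\beta})^{1/\beta}.\qquad∎$$

### B.5 Upper bounds in Theorem 2

Here $\lesssim$ hides constants that depend on $K$, $r$ and the exponents chosen below. They never depend on the tree, the models or $\delta$.

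Let $W^f(s)\ge1$ be the maximum of $w$ on the path to $s$, and write $V=W^{f^*}$. Since $w^*$ is a martingale under $U$, Doob's inequality and Proposition 4 give $\mathbb E_UV^\beta\lesssim1$.

An admissible model restricts to an admissible model on the subtree below any state $s$. The flow is unchanged, and $b,w$ become $b/b(s),w/w(s)$. So our estimates also hold conditionally on reaching $s$. In particular,

$$\mathbb E_U\big[(V(x)/V(s))^\beta\mid s\big]\lesssim1.\tag{8}$$

**Lemma 3.** *Let $f$ be admissible, $A=A_f$ and $\rho_t=b(s_t)/b^*(s_t)$. Then*

$$\operatorname{Gap}(f)\le4K^6P^*(A),\qquad P^*\big(\min_t\rho_t\le\tfrac12\big)\le4K^4P^*(A).$$

*Proof.* Lemma 1 with $(\bar a,\bar b)=(a^*,b^*)$, together with (4), gives $\|\sqrt F(b-b^*)\|\le K\|g^*1_A\|$. Hence $\|g1_A\|\le2K\|g^*1_A\|$, and so $P(A)\le4K^4P^*(A)$. Proposition 1 gives $\operatorname{Gap}(f)\le K^2P(A)$, which proves the first claim.

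The process $\rho_t$ is the likelihood ratio of $P_1^*P_2$ to $P^*$, so it is a $P^*$-martingale starting at 1. Its terminal variance is

$$\|\sqrt R\,(b-b^*)\|^2/Z^*\le K^4P^*(A).$$

The second claim is the maximal inequality for square-integrable martingales. ∎

The next lemma measures the progress made in one generation.

**Lemma 4.** *Fix $\eta>0$, $1<\alpha<\beta$, $0<\nu\le\alpha$ and $0\le q\le\nu$ with $q<\alpha$. Put $\kappa=\nu/(\nu+\alpha-q)$. Let $f$ be admissible, $0<\delta\le1$ and $B\subseteq\mathcal X$. If $\mathbb E_U[1_B(W^f)^\nu]\lesssim\delta$, then*

$$\mathbb E_U[1_BV^{\kappa\alpha}]\lesssim\delta+\delta^{1-\kappa}\big(\delta^{-\eta}\,\mathbb E_U[1_{A_f}V^q]\big)^\kappa .$$

*Proof.* Note that $0<\kappa<1$ and $\kappa\alpha\le\nu$. Let $\mathcal T$ be the event that $U(A_f\mid s_t)>\delta^\eta$ for some $t$. Let $\tau$ be the first such time, or the terminal time if there is none. Write $V_\tau=V(s_\tau)$.

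*Step 1: until time $\tau$, the model tracks the equilibrium.* Set $\sigma_0=0$, and let $\sigma_{k+1}$ be the first $t>\sigma_k$ with $\rho_t\le\rho_{\sigma_k}/2$, or $\infty$ if there is none. On $\{\sigma_k<\tau\}$ we have $U(A_f\mid s_{\sigma_k})\le\delta^\eta$. By Lemma 3 and (3) in that subtree, the conditional $P^*$-probability that $\sigma_{k+1}<\infty$ is $\lesssim\delta^{\eta\theta}$.

For a fixed integer $k_0$, the event $\mathcal E=\{\sigma_{k_0}<\tau\}$ therefore has $P^*(\mathcal E)\lesssim\delta^{k_0\eta\theta}$. By (3), $U(\mathcal E)\lesssim\delta^{k_0\eta\theta^2}$. Choose $k_0$ with $k_0\eta\theta^2(1-\alpha/\beta)\ge1$. Hölder's inequality then gives

$$\mathbb E_U[1_{\mathcal E}V^{\alpha}]\lesssim\delta.\tag{9}$$

By (1), one move changes $\rho$ by a factor of at most $K^4$. Outside $\mathcal E$ we thus have $\rho_t\ge(2K^4)^{-k_0}$ for all $t\le\tau$. Since $w=Fb^2/Z$, this gives $V_\tau\lesssim W^f(x)$ outside $\mathcal E$. Hence

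$$\mathbb E_U[1_{B\setminus\mathcal E}V_\tau^\nu]\lesssim\delta.\tag{10}$$

*Step 2: after time $\tau$.* Condition on $s_\tau$, and use (8) and then the definition of $\mathcal T$:

$$\mathbb E_U[1_{\mathcal T}V^\alpha V_\tau^{q-\alpha}]\lesssim\mathbb E_U[1_{\mathcal T}V_\tau^q]\le\delta^{-\eta}\,\mathbb E_U[1_{A_f}V_\tau^q]\le\delta^{-\eta}\,\mathbb E_U[1_{A_f}V^q].\tag{11}$$

*Step 3: splitting $B$.* The part of $B$ in $\mathcal E$ contributes $\lesssim\delta$ by (9). Outside $\mathcal E\cup\mathcal T$ we have $V=V_\tau$, so that part contributes $\lesssim\delta$ by (10). On the remaining part, write

$$V^{\kappa\alpha}=(V_\tau^\nu)^{1-\kappa}\,(V^\alpha V_\tau^{q-\alpha})^\kappa,$$

and apply Hölder's inequality with (10) and (11). ∎

**What the samplers cover.** Given $x$, take $k=\lfloor\log_2W^f(x)\rfloor$, and let $s$ be the first state on its path with $w(s)\ge2^k$. The factors $h$ in $T$ telescope, so $T$ reaches $s$ with probability at least $h(K)\,w(s)^\beta U(s)$. For twisted self-play this gives

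$$\mu^f(x)\gtrsim\frac{W^f(x)^\beta}{(2+\log_2W^f(x))^2}\,U(x)\gtrsim W^f(x)^\nu\,U(x)\qquad\text{for any fixed }\nu<\beta .$$

For truncated self-play, the same argument gives $\mu^f\gtrsim(W^f)^\nu U$ for any fixed $\nu<1$.

Write $A_j=A_{f_j}$ and $\delta=(d+\log(rn))/n$. Eventually $\delta\le2d/n\le1$. By Lemma 2, with probability at least $1-1/n$ we have $\mu^{f_{j-1}}(A_j)\le\delta$ for all $j$. The complementary event adds at most $K^2/n$ to the expected gap. On the good event, we apply Lemma 4 with $f=f_j$ and $B=A_{j+1}$. By Lemma 3, it suffices to bound $\mathbb E_U[1_{A_r}V]\ge P^*(A_r)$.

**Twisted self-play.** Let $q_j=\alpha(1-1/j)$ and $I_j=\mathbb E_U[1_{A_j}V^{q_j}]$. Since $\mu^{f_0}=U$, we have $I_1\le\delta$. With $\nu=\alpha$ and $q=q_j$, Lemma 4 has $\kappa=j/(j+1)$ and $\kappa\alpha=q_{j+1}$. By induction,

$$I_r\lesssim\delta^{1-(r-1)\eta}.$$

Put $\gamma=r(1-1/\alpha)$. If $\gamma\ge1$, then $q_r\ge1$ and $\mathbb E_U[1_{A_r}V]\le I_r$. If $\gamma<1$, then $1=\gamma q_r+(1-\gamma)\alpha$, and Hölder's inequality gives $\mathbb E_U[1_{A_r}V]\lesssim I_r^\gamma$. Thus

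$$\operatorname{Gap}(f_r)\lesssim\delta^{(1-(r-1)\eta)\min(1,\gamma)} .$$

As $\eta\to0$ and $\alpha,\beta\to K/(K-1)$, the exponent tends to $\min(1,r/K)$.

**Truncated self-play.** Take $\nu=q\in(0,1)$, so that $\kappa=q/\alpha$. Let $I_j=\mathbb E_U[1_{A_j}V^q]$. Then $I_0\lesssim1$, and Lemma 4 gives by induction

$$I_r\lesssim\delta^{1-\kappa^r-r\eta}.$$

Hölder's inequality gives $\mathbb E_U[1_{A_r}V]\lesssim I_r^{(\alpha-1)/(\alpha-q)}$. As $\eta\to0$, $q\to1$ and $\alpha,\beta\to K/(K-1)$, the resulting exponent of $\delta$ tends to $1-(1-1/K)^r$. ∎

### B.6 Lower bounds in Theorem 2, and Proposition 2

All games below have uniform $U$ and alternating moves. The class $\mathcal F$ consists of the equilibria of the games in the family. We draw the hidden parameters independently and uniformly, and bound the average gap from below.

**Common structure.** Player 1 first chooses one of $M\le n$ blocks, all with the same equilibrium flow. Player 1 also makes the last move, which has $N'\ge2$ options. Some of the states just before the last move are *live*. At a live state of block $i$, a hidden option $\omega_i\in\{1,2\}$ loses and all other options draw. The bit $\omega_i$ affects no other reward. Equilibrium play reaches a live last-move state of block $i$ with probability $p/M$, where $p$ does not depend on the hidden parameters. A block is *hit* if some trajectory of the learner passes through one of these states.

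**Lemma 5.** *If the expected number of blocks hit is at most $M/2$, then*

$$\mathbb E\operatorname{Gap}\ge\frac{c_K\,p}{4N'},\qquad c_K=(1-K^{-1/2})^2 .$$

*Proof.* Let $Q=Q_1P_2^*$, where $Q_1$ is the learner's output for player 1. By Proposition 1,

$$\operatorname{Gap}\ge\mathrm{KL}(Q\|P^*)\ge\sum_x\big(\sqrt{Q(x)}-\sqrt{P^*(x)}\big)^2 .$$

Flipping $\omega_i$ changes no nonterminal flow, so it leaves $P_2^*$ unchanged. Fix the learner's random seed. If block $i$ is not hit, the flip also leaves the whole run unchanged, and hence $Q$. The two versions of $\sqrt{P^*}$ have squared Euclidean distance

$$\frac pM\cdot\frac{2c_K}{N'-1+1/K}\ge\frac{2c_Kp}{MN'}$$

on block $i$. The average of their squared distances to $\sqrt Q$ on that block is at least a quarter of this. Sum over the blocks that are not hit. ∎

**Minefields.** After the choice of block there are $H+1$ moves, with $H$ odd, each with $N\ge3$ options. For every block and every $t\le H$, one hidden option at move $t$ is a mine. The mine at the last move is $\omega_i$. Play always continues to the end. The first player to have chosen a mine loses, and the game is drawn if nobody has. A state is live if no mine has been chosen.

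Let $y_t$ be the mover's equilibrium flow at a live state before move $t$, meaning $F^*$ for player 1 and $1/F^*$ for player 2. Then

$$y_{H+2}=1,\qquad y_t=\frac{1-1/N}{y_{t+1}}+\frac1{NK}.$$

This map preserves the interval $[1-1/N,\ 1+1/(NK)]$. By (1), the mover chooses the mine with probability $1/(NKy_t)\le1/(K(N-1))$. Hence

$$p\ge\Big(1-\frac1{K(N-1)}\Big)^H\ge\exp\Big(-\frac H{K(N-2)}\Big).\tag{12}$$

Choose integers $0=H_0\le H_1\le\dots\le H_r\le H$. Say that block $i$ *falls in generation $j$* if $j$ is the first generation with a trajectory in block $i$ that avoids its first $H_j$ mines. A block that never falls is not hit.

Condition on the learner's seed, the other blocks and the first $H_{j-1}$ mines of block $i$. These determine whether block $i$ falls before generation $j$. If it does not, they also determine all earlier outcomes, and hence the trajectories of generation $j$. The later mines are still independent and uniform.

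Let $n_j$ be the expected number of trajectories in generation $j$ that avoid the first $H_{j-1}$ mines of their block. A union bound now gives

$$\mathbb E[\text{number of blocks falling in generation }j]\le n_j\,e^{-(H_j-H_{j-1})/N}.\tag{13}$$

*Arbitrary learners.* Use $n_j\le n$ and take $H_j=j\lceil N\log(2rn/M)\rceil$. Then (13) is at most $M/(2r)$. The least odd $H\ge H_r$ satisfies $H\le rN\log(4rn/M)$, because $r+1\le3r\log2$. Lemma 5 and (12) give

$$\mathbb E\operatorname{Gap}\ge\frac{c_K}{4N}\Big(\frac M{4rn}\Big)^{\frac N{N-2}\cdot\frac rK}.\tag{14}$$

*Proof of Proposition 2.* Take $N=3$ and $M=1$, and let $H$ be the largest odd integer not exceeding $K$. If $3r\log(4rn)\le K$, then $H\ge H_r$ by the preceding estimate. Also $p\ge1/e$ and $c_K\ge1/4$. Lemma 5 gives $\mathbb E\operatorname{Gap}\ge1/(48e)>1/131$. The class has $2\cdot3^H\le e^{2K}$ members. ∎

*On-policy learners.* The event of avoiding the first $H_{j-1}$ mines has $U$-probability at most $e^{-H_{j-1}/N}$. By (3), for any fixed $0<\theta<1/K$ we have $n_j\le Cn\,e^{-\theta H_{j-1}/N}$. Take the nondecreasing sequence

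$$H_j=\big\lceil(1-\theta)H_{j-1}+N\log(2Crn/M)\big\rceil .$$

Again (13) is at most $M/(2r)$. The least odd $H\ge H_r$ is

$$H=\frac{1-(1-\theta)^r}{\theta}\,N\log(n/M)+O(1).$$

Lemma 5 and (12) give

$$\mathbb E\operatorname{Gap}\gtrsim(M/n)^{\frac N{N-2}\cdot\frac{1-(1-\theta)^r}{\theta K}} .\tag{15}$$

**Needles.** It remains to show that the exponent cannot exceed 1. After the choice of block, let player 2 have $S=\lceil8rn/M\rceil$ options, of which one hidden option leads to a live state. Player 1 then has two options. All games that avoid the live states are drawn. A live state has flow below 1, so $p\ge1/S$ by (1).

Examine the trajectories one at a time. Consider one that enters a block not yet hit, in which fewer than $S/2$ options have been tried. It hits with conditional probability at most $2/S$. At most $2rn/S$ blocks ever have $S/2$ or more options tried. So the expected number of blocks hit is at most $4rn/S\le M/2$, and Lemma 5 gives

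$$\mathbb E\operatorname{Gap}\ge\frac{c_K}{8S}\gtrsim\frac Mn .\tag{16}$$

**Conclusion.** For fixed $K,r,N,\theta$, the families in (14)–(16) all have $\log|\mathcal F|\le C_1M\log(2n/M)$ for some constant $C_1$. Take $M=\lfloor d/(2C_1\log(n/d))\rfloor$. Since $d\ge\log^2n$ and $n/d\to\infty$, we eventually have $1\le M\le n$ and $\log|\mathcal F|\le d$. Moreover $M/n=(d/n)^{1+o(1)}$.

Now let $N\to\infty$ and $\theta\to1/K$. Bounds (14) and (16) give the exponent $\min(1,r/K)$, and (15) gives $1-(1-1/K)^r$. These match the upper bounds of B.5, which proves Theorem 2. ∎
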